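# Optimal Bounds on Re-Identification, Attribute Inference, and Data Reconstruction Risks in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulynych et al. (2025) showed that an attack with baseline success $b$ against an $f$-differentially private ($f$-DP) mechanism has success $s\le 1-f(b)$. This is now known to be optimal for add-remove neighbours, whereas the replace-one case has remained open. We show that for replace-one neighbours
$$(1-b)\,s\le 1-f\big(b(1-s)\big),$$
and that this is optimal for every $f$ and $b$. We also determine the exact risk of attribute inference for every prior, and the exact risk of attacks on many records at once, with a closed form under $(\varepsilon,\delta)$-DP. For Gaussian noise and a worst-case advantage of $0.15$, the new bound requires 20% less noise than $1-f(b)$.

## 1 Introduction

| Setting | Earlier results | This paper |
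|---|---|---|
| One target, baseline $b$ | $s\le1-f(b)$, and a posterior-odds bound plus $\delta$ | Optimal bound for every $f$ (Theorem 3.1) |
| Attribute inference | Sharp for binary or uniform priors, or for pure DP | Exact for every prior and $f$ (Theorem 3.2) |
| Many targets | Upper bounds, sharp for pure DP | Exact region and tails (Theorems 3.3, 3.4) |
| Singling out among $n$ records | $s\le n(1-f(w))$ at weight $w$ | Exact at a given weight (Theorem 3.5) |

*Table 1: The results at a glance, for replace-one neighbours.*

A data holder who adopts differential privacy (DP) needs to know how likely it is that a person is singled out, that an attribute is inferred, or that a record is reconstructed. Any slack in converting privacy parameters to these probabilities is paid for in noise.

Kulynych et al. (2025) bounded all three risks by $1-f(b)$ and conjectured that the bound is tight. Che et al. (2026) proved tightness for add-remove neighbours, and posed the replace-one case as an open problem (their Remark 5.4). For that case, Mahloujifar et al. (2024) have better bounds for exact guessing under uniform priors. Swanberg et al. (2026) have bounds for general attacks, which are sharp under pure DP.

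We close the gap by comparing the target with an independent decoy drawn from the same prior. The attack can hit the target and miss the decoy, or hit the decoy and miss the target. Swapping the two records exchanges these events, so $f$-DP relates their probabilities. Mechanisms that release random lists show that this comparison loses nothing.

Our contributions are:

- The optimal baseline-dependent and baseline-independent risk bounds under replace-one $f$-DP.
- A complete description of the error rates achievable in $k$-ary attribute inference.
- Optimal bounds on the number of compromised records, and on predicate singling out.
- The exact add-remove risk for any given finite prior and success criterion.

## 2 Background

Datasets are *replace-one* neighbours if they have equal size and differ in one record. They are *add-remove* neighbours if one is the other with a record deleted. We use replace-one neighbours except in Proposition 3.1. All spaces are standard Borel and all functions are measurable.

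**Trade-off functions.** Let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$. Let $f:[0,1]\to[0,1]$ be convex, continuous and non-increasing, with $f(\alpha)\le1-\alpha$. A mechanism $M$ is $f$-DP if $T(M(S),M(S'))\ge f$ for all neighbours $S,S'$. The case
$$f(\alpha)=\max\{0,\ 1-\delta-e^\varepsilon\alpha,\ e^{-\varepsilon}(1-\delta-\alpha)\}$$
is $(\varepsilon,\delta)$-DP. We write
$$g=1-f,\qquad \delta_f(\gamma)=\max_{\alpha\in[0,1]}\big(g(\alpha)-\gamma\alpha\big),\qquad \mathsf E_\gamma(P\|Q)=\sup_E\big(P(E)-\gamma Q(E)\big).$$

**Standard facts.** Besides post-processing, we use two results of Dong et al. (2022).

- **(F1)** Without loss of generality, $f$ is symmetric: $f(\beta)=\inf\{\alpha:f(\alpha)\le\beta\}$. We assume this throughout.
- **(F2)** For symmetric $f$, both $T(P,Q)$ and $T(Q,P)$ are at least $f$ if and only if both $\mathsf E_\gamma(P\|Q)$ and $\mathsf E_\gamma(Q\|P)$ are at most $\delta_f(\gamma)$ for every $\gamma\ge1$.

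Symmetry gives $f(f(\alpha))\le\alpha$. Equality holds if $f(\alpha)>0$, because $f$ is strictly decreasing where it is positive.

**Lemma 2.1.** *Let $u,v\ge0$ and $u+v\le1$. Then $u\le g(v)$ if and only if $u-\gamma v\le\delta_f(\gamma)$ for all $\gamma\ge1$.*

All proofs are in Appendix A.

## 3 Optimal Bounds on Operational Privacy Risks

### 3.1 Threat Model

We adopt the strong adversary of Balle et al. (2022) and Kulynych et al. (2025). It knows $M$, a partial dataset $\bar S$, and the prior $P$ of the remaining record $z$. It observes $\theta\sim M(\bar S\cup\{z\})$. By post-processing, we may include its randomness and its guess in $\theta$.

We denote by $\kappa\in[0,1)$ any lower bound on the collision probability $\Pr[z=z']$ of two independent draws from $P$. The choice $\kappa=0$ is always allowed.

### 3.2 Notions of Risk

An attack is scored by a function $q(z;\theta)\in[0,1]$. Its *success* is $s=\mathbb E\,q(z;\theta)$. It has *baseline at most $b$* if
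$$w(\theta):=\mathbb E_{z'\sim P}\,q(z';\theta)\le b\quad\text{for all }\theta.$$
We assume $0<b<1$. The *advantage* is success minus baseline. The three notions of Kulynych et al. correspond to the following indicator scores.

- **Singling out (SPSO).** The guess is a predicate that rejects all of $\bar S$ and has prior weight at most $b$. It succeeds if it accepts $z$.
- **Reconstruction (SRR).** The guess $\hat z$ succeeds if a given loss between $z$ and $\hat z$ is at most a given threshold.
- **Attribute inference (SAI).** The guess succeeds if it equals the attribute of $z$, an element of $[k]=\{1,\dots,k\}$.

### 3.3 Main Results: Optimal Bounds

Our basic tool is the following comparison.

**Lemma 3.1 (Swap inequality).** *Let $M$ be $f$-DP, let $z,z'\sim P$ be independent, and let $\theta\sim M(\bar S\cup\{z\})$. For every $[0,1]$-valued $\phi$ and every $\gamma\ge1$,*
$$\mathbb E\,\phi(z,z';\theta)\le\gamma\,\mathbb E\,\phi(z',z;\theta)+(1-\kappa)\,\delta_f(\gamma).$$
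*This remains true, with the same $\kappa$, if each record carries an independent auxiliary variable that $\phi$ may read and $M$ ignores.*

Define
$$U_f(b,\kappa)=\inf_{\gamma\ge1}\frac{\gamma b+(1-\kappa)\,\delta_f(\gamma)}{1-b+\gamma b},\qquad U_f(b)=U_f(b,0).$$

**Theorem 3.1 (Optimal unified bound).**

*(a) An attack with baseline at most $b$ on an $f$-DP mechanism has success $s\le U_f(b,\kappa)\le U_f(b)$. The number $U_f(b)$ is the largest $s\in[0,1]$ satisfying*
$$(1-b)\,s\le1-f\big(b(1-s)\big).\tag{1}$$

*(b) Let $b=\ell/k$ with integers $1\le\ell<k$. For each of SPSO and SRR, some $f$-DP mechanism attains $U_f(b,1/k)$ under a uniform prior on $k$ records. For every $b\in(0,1)$, the supremum of the success over all instances with baseline at most $b$ equals $U_f(b)$.*

*(c) We have $U_f(b)\le1-f(b)$. If $f$ is strictly convex, as for the Gaussian mechanism, the inequality is strict for every $b\in(0,1)$.*

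**Baseline-independent guarantees.** Kulynych et al. bound the advantage by the total variation parameter $\delta_f(1)$. The optimal constant is the following.

**Corollary 3.1.** *The supremum of the advantage over all $f$-DP mechanisms, priors and attacks is the largest $\eta\in[0,1]$ with*
$$\Big(\frac{1+\eta}2\Big)^2\le1-f\bigg(\Big(\frac{1-\eta}2\Big)^2\bigg).\tag{2}$$

**Attribute inference with an arbitrary prior.** For SAI, we can solve the problem for each prior separately. Let the attribute have distribution $\pi_1\ge\dots\ge\pi_k>0$, with $k\ge2$.

**Theorem 3.2.** *Let $e\in[0,1]^k$. There are an $f$-DP mechanism and an adversary whose error probability given attribute $a$ is at most $e_a$, simultaneously for all $a$, if and only if*
$$\sum_{c\ne a}f(e_c)\le e_a\qquad\text{for all }a\in[k].\tag{3}$$
*Hence the largest SAI success is exactly $1-\min\sum_a\pi_ae_a$, with the minimum taken over the convex set (3).*

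This includes exact reconstruction under any finitely supported prior.

**Corollary 3.2.** *The SAI success is at most $U_f(\pi_1,\pi_1)$, and this is attained for uniform $\pi$. Under $(\varepsilon,\delta)$-DP, the largest SAI success is exactly*
$$\delta+(1-\delta)\max_{1\le j\le k}\frac{e^\varepsilon(\pi_1+\dots+\pi_j)}{e^\varepsilon+j-1}.$$

**Many targets.** Now let the dataset be a tuple with $m$ unknown independent entries $z_i\sim P_i$, each with collision probability at least $\kappa$. Each entry has a score $q_i(z_i;\theta)\in\{0,1\}$ with
$$w_i(\theta):=\mathbb E_{z'\sim P_i}q_i(z';\theta)\le b.$$
Let $N=\sum_iq_i(z_i;\theta)$ be the number of compromised records.

For a distribution $p$ on $\{0,\dots,m\}$ and $1\le j\le m$, put
$$u_j=(1-b)\frac jm\,p_j,\qquad v_j=b\,\frac{m-j+1}m\,p_{j-1}.$$
Define
$$\Delta_\gamma(p)=\sum_{j=1}^m\big[(u_j-\gamma v_j)_++(v_j-\gamma u_j)_+\big],$$
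$$\mathcal R_m(f,b,\kappa)=\{p:\ \Delta_\gamma(p)\le(1-\kappa)\,\delta_f(\gamma)\text{ for all }\gamma\ge1\}.$$

**Theorem 3.3 (Risk region).**

*(a) If $M$ is $f$-DP, then $N$ is stochastically dominated by some $p\in\mathcal R_m(f,b,\kappa)$. If every $w_i\equiv b$, the law of $N$ itself lies in this set.*

*(b) Let $b=\ell/k$. Every $p\in\mathcal R_m(f,b,1/k)$ is the law of $N$ for some $f$-DP mechanism, with uniform priors on $[k]$ and $w_i\equiv b$.*

The optimal bound on $\Pr[N\ge t]$ is thus a convex program in $m+1$ variables. Under $(\varepsilon,\delta)$-DP, we solve it explicitly.

**Theorem 3.4 (Optimal tails).** *Fix $\gamma\ge1$ and $t\in[m]$. Let $\beta=\gamma b/(1-b+\gamma b)$, let $B_j$ be the probability mass function of $\mathrm{Bin}(m,\beta)$, and let $\tau=\sum_{j\ge t}B_j$.*

*(a) If $M$ is $f$-DP, then*
$$\Pr[N\ge t]\le\min\Big\{1,\ \tau+(1-\kappa)\,\delta_f(\gamma)\,\frac{m\,\tau(1-\tau)}{(1-b)\,t\,B_t}\Big\}.\tag{4}$$

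*(b) For $(\varepsilon,\delta)$-DP with $\gamma=e^\varepsilon$, $b=\ell/k$ and $\kappa=1/k$, the bound (4) is attained for every $m$ and $t$.*

*(c) For any $f$ and $\rho\in(b,1)$, let $\lambda^*$ be the largest $\lambda\in[0,1]$ with*
$$\lambda\rho(1-b)\le1-f\big(\lambda b(1-\rho)\big).$$
*As $m\to\infty$, we have $\Pr[N\ge\rho m]\le\lambda^*+o(1)$ uniformly over instances. For rational $b$ and any $\rho'<\rho$, there are instances with $\Pr[N\ge\rho'm]\ge\lambda^*-o(1)$.*

**Average-dataset singling out.** In predicate singling out (PSO; Cohen and Nissim, 2020), all $n$ records are unknown and i.i.d. The adversary outputs one predicate, and succeeds if it accepts exactly one record. Kulynych et al. proved $s\le n(1-f(w))$ for predicates of prior weight $w$, and asked for tighter bounds.

**Theorem 3.5.** *Let $0<w<1$. Under $f$-DP, the PSO success of predicates of weight at most $w$ satisfies*
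$$(1-w)\,s/n\le1-f\big(w(1-s)\big).$$
*For predicates of rational weight exactly $w$, the supremum of the PSO success over $f$-DP mechanisms, priors and adversaries equals $\max\{p_1:p\in\mathcal R_n(f,w,0)\}$.*

Under $(\varepsilon,\delta)$-DP, the first claim gives
$$s\le \frac{n(e^\varepsilon w+\delta)}{1-w+ne^\varepsilon w}.$$
The numerator is the bound of Cohen and Nissim. The quotient is below $1$ for every $\varepsilon$ once $n\delta<1-w$.

**Add-remove neighbours.** Here the bound $1-f(b)$ can only be improved by using more than the baseline. The exact improvement is as follows.

**Proposition 3.1.** *Let $P$ have finite support disjoint from $\bar S$, and let the set of guesses be finite. Let $G_z\neq\emptyset$ be the set of guesses that succeed on $z$. The largest success under add-remove $f$-DP is*
$$\max_\nu\ \mathbb E_{z\sim P}\big[1-f(\nu(G_z))\big],$$
*where $\nu$ ranges over distributions on guesses.*

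For SAI with strictly convex $f$, Jensen's inequality shows that this is strictly below $1-f(\pi_1)$ for every non-uniform $\pi$.

### 3.4 Discussion of the Theoretical Results

**Computing the bounds.** In (1) and (2), the left side increases in the unknown and the right side does not. Both can therefore be solved by bisection from any numerical representation of $f$.

**The three risks separate.** Under $(0,\delta)$-DP, the optimal SPSO and SRR success is $\min\{1,b+\delta\}$, whereas the optimal SAI success is $b+(1-b)\delta$. Bounds proved for exact guessing thus need not hold for approximate reconstruction at the same baseline.

## 4 Numerical Evaluation

The numbers below are evaluations of the formulas. We use $\mu$-Gaussian DP, for which $g(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$.

### 4.1 Bounds Comparison

For one target with baseline $b$, Theorem 3.3 of Swanberg et al. gives $\inf_\gamma\{\beta+\delta_f(\gamma)\}$. Theorem 3.1 divides the second term by $1-b+\gamma b$. At $\mu=1$:

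| Baseline $b$ | 0.10 | 0.25 | 0.50 |
|---|---|---|---|
| Kulynych et al. | 0.39 | 0.63 | 0.84 |
| Swanberg et al., Theorem 3.3 | 0.36 | 0.59 | 0.86 |
| $U_f(b)$, optimal | 0.34 | 0.55 | 0.79 |

### 4.2 Case Studies

**Calibrating noise.** Suppose the worst-case advantage must be at most $0.15$. The total variation bound requires $\mu\le2\Phi^{-1}(0.575)\approx0.378$. Corollary 3.1 allows
$$\mu\le\Phi^{-1}(0.575^2)-\Phi^{-1}(0.425^2)\approx0.475.$$
At a fixed replace-one sensitivity, this lowers the noise standard deviation by about 20%.

**Large-scale attacks.** Take $m=10^6$, $b=1/4$, $e^\varepsilon=3$ and $\delta=10^{-6}$. An additive error of $m\delta$ is vacuous here. Inequality (5) in the appendix, with Hoeffding's inequality, gives $\Pr[N\ge0.6m]<7\cdot10^{-6}$.

## 5 Related Work

**Single targets.** The bound $1-f(b)$ builds on Balle et al. (2022) and Hayes et al. (2023). Che et al. (2026) attain it for add-remove neighbours with uniform priors and random lists. They leave open both the replace-one threshold and the case of a fixed non-uniform prior, which Theorem 3.1 and Proposition 3.1 address. Our list mechanisms are variants of subset selection (Ye and Barg, 2018).

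Guerra-Balboa et al. (2026) bound an advantage measured against a resampled record, and a collision factor $1-\kappa$ appears in their work. Resampling a record is also standard in proofs that DP implies generalization (Bassily et al., 2016).

**Attribute inference.** Kulynych et al. (2025) treat $k=2$, and Mahloujifar et al. (2024) give the upper bound for uniform priors. For $\delta=0$, the formula in Corollary 3.2 is the optimality of randomized response with a prior (Ghazi et al., 2021). Theorem 3.2 contains all three cases.

**Many targets.** Steinke et al. (2023) proved binomial domination for membership guesses under pure DP, with a correction term for $\delta>0$. Swanberg et al. (2026) extended this to general priors and success criteria, so the pure DP cases of Theorems 3.1(a) and 3.4(a) are theirs. Their Theorem 3.3 has the additive term $m\delta_f(\gamma)$. Their appendix has variants with a smaller term, which we do not compare individually: by our lower bounds, no generally valid bound in the same parameters can be below the optimal ones above.

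Mahloujifar et al. (2024) obtained the one-sided form of the constraints defining $\mathcal R_m$ when $b=\kappa=1/k$, and we borrow their averaging over coordinates. Their work and that of Steinke et al. already improve on the additive $m\delta$ in guessing games. Our additions are arbitrary priors and success criteria for these constraints, the converse, and the exact solution (4). The proof of (4) is an instance of Stein's method for the binomial distribution (Ehm, 1991).

Xiang et al. (2025, Theorem 1) state that independent channels stochastically maximize the number of correctly guessed bits. This cannot hold for all $f$-DP mechanisms. Revealing all $m$ uniform bits with probability $\delta$ is $(0,\delta)$-DP and gives $\Pr[N=m]\ge\delta$, whereas independent channels give at most $((1+\delta)/2)^m$.

## 6 Concluding Remarks

We have determined the best possible conversion from replace-one $f$-DP and a baseline to attack success, for one target and for many.

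**Optimality.** The lower bounds range over all $f$-DP mechanisms. A particular mechanism, such as DP-SGD, may be safer than its trade-off function alone can certify.

**Limitations.** Inequality (1) needs a replace-one guarantee and is false for add-remove guarantees. The multi-target results need independent records. We have not found a description as simple as (3) for replace-one approximate reconstruction with a fixed prior and a fixed loss.

## Appendix A: Omitted Proofs

### A.1 Auxiliary Results

**Proof of Lemma 2.1.** The forward implication follows from the definition of $\delta_f$. For the converse, if $u\le v$, use $v\le g(v)$. If $u>v$, the distributions $(u,v,1-u-v)$ and $(v,u,1-u-v)$ have $\mathsf E_\gamma=(u-\gamma v)_+$ in both orders. By (F2), their trade-off function is at least $f$. Testing for the first outcome gives $u\le g(v)$. ∎

**Proof of Lemma 3.1.** Write $M_z=M(\bar S\cup\{z\})$. For fixed $z,z'$, (F2) gives
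$$\mathbb E_{\theta\sim M_z}\phi(z,z';\theta)\le\gamma\,\mathbb E_{\theta\sim M_{z'}}\phi(z,z';\theta)+\delta_f(\gamma)\,\mathbf 1[z\ne z'].$$
When $z=z'$, this uses only $\gamma\ge1$. Average over $(z,z')$, and exchange the names of the two variables in the expectation on the right. Auxiliary variables are fixed and exchanged together with their records. They do not affect $M_z$, so the indicator is unchanged. ∎

**Lemma A.1 (List mechanism).** *Let $b=\ell/k$ and $\kappa=1/k$, and let $p$ be a distribution on $\{0,\dots,m\}$. There is a mechanism on $[k]^m$ that outputs $\ell$-subsets $A_1,\dots,A_m$ of $[k]$ such that $\sum_i\mathbf 1[z_i\in A_i]\sim p$ on every input. Every pair of neighbouring inputs has $\mathsf E_\gamma=\Delta_\gamma(p)/(1-\kappa)$ for all $\gamma\ge1$.*

*Proof.* Draw $j\sim p$ and a uniform $j$-subset $I\subseteq[m]$. Independently for each $i$, draw $A_i$ uniformly among the $\ell$-subsets that contain $z_i$ if $i\in I$, and among those that omit $z_i$ otherwise. The probability of an output depends only on its number of hits.

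Replace $z_1$ by $z_1'\ne z_1$; the other coordinates are symmetric. Outputs in which $A_1$ contains both values or neither keep their probability.

Next consider the outputs with $z_1\in A_1$, $z_1'\notin A_1$, and $j-1$ hits on the other coordinates. Each of the two output laws is constant on this class. Its total masses under $z_1$ and $z_1'$ are, respectively,
$$\frac{jp_j}m\cdot\frac{k-\ell}{k-1}=\frac{u_j}{1-\kappa},\qquad \frac{(m-j+1)p_{j-1}}m\cdot\frac{\ell}{k-1}=\frac{v_j}{1-\kappa}.$$
For the class with $z_1\notin A_1$ and $z_1'\in A_1$, the two masses are exchanged. Summing the positive parts over the classes proves the claim. ∎

Our single-target constructions specify output laws $M_z$ for candidate records $z$, with all pairwise trade-off functions at least $f$. On every other dataset, we use the law of one fixed candidate. The resulting mechanism is $f$-DP on all datasets.

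### A.2 Single Targets

**Proof of Theorem 3.1.** (a) Take $\phi(z,z';\theta)=q(z;\theta)(1-q(z';\theta))$. Since $z'$ is independent of $(z,\theta)$,
$$\mathbb E\,\phi(z,z';\theta)=\mathbb E[q(z;\theta)(1-w(\theta))]\ge(1-b)s,$$
$$\mathbb E\,\phi(z',z;\theta)=\mathbb E[w(\theta)(1-q(z;\theta))]\le b(1-s).$$
Lemma 3.1 yields
$$(1-b)s-\gamma b(1-s)\le(1-\kappa)\delta_f(\gamma)\quad\text{for all }\gamma\ge1,$$
which is equivalent to $s\le U_f(b,\kappa)$. For $\kappa=0$, it is equivalent to (1) by Lemma 2.1, as $(1-b)s+b(1-s)\le1$.

Also, $b\le U_f(b,\kappa)\le1$, because every ratio in the infimum is at least $b$ and the ratios tend to $1$ as $\gamma\to\infty$.

(b) Apply Lemma A.1 with $m=1$ and $p_1=s=U_f(b,1/k)$. As $s\ge b$, we have $u_1\ge v_1$. Therefore
$$\Delta_\gamma(p)=(u_1-\gamma v_1)_+\le(1-\kappa)\delta_f(\gamma),$$
and the mechanism is $f$-DP by (F2).

For SPSO, choose the candidates outside $\bar S$ and output the indicator of $A_1$.

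For SRR, let the candidates be the standard basis of $\mathbb R^k$, with squared Euclidean loss and threshold $1-1/\ell$. The centroid of $A_1$ succeeds exactly on $A_1$. The mean squared distance from any point to $j$ basis vectors is at least $1-1/j$, so no guess covers more than $\ell$ candidates. The baseline is therefore $\ell/k$.

For general $b$, take $b_k=\lfloor bk\rfloor/k\le b$. Comparing numerators and denominators gives
$$U_f(b_k,1/k)\ge\min\{b_k/b,\ 1-1/k\}\,U_f(b)\longrightarrow U_f(b).$$

(c) Let $s=U_f(b)$, $u=(1-b)s$ and $v=b(1-s)$. Then $f(v)\le1-u$, so $f(1-u)\le f(f(v))\le v$. Hence both $(v,u)$ and $(1-u,1-v)$ lie on or below the graph of $g$. Now
$$(b,s)=(v,u)+bs\,(1,1),$$
$$(1-u,1-v)=(b,s)+(1-b)(1-s)\,(1,1).$$
Thus $(b,s)$ lies on the segment between these two points, and concavity gives $s\le g(b)$.

If $g$ is strictly concave, then $g(b)<1$, so $s<1$. The point $(b,s)$ is then interior to the segment, and the inequality is strict. ∎

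**Proof of Corollary 3.1.** Suppose $(b,s)$ satisfies (1), with $\eta=s-b\ge0$. Put $v=b(1-s)$ and $v^*=((1-\eta)/2)^2$. Then $(1-b)s=v+\eta$, and $v\le v^*$ by the AM–GM inequality. For $\gamma\ge1$,
$$(v^*+\eta)-\gamma v^*\le(v+\eta)-\gamma v\le\delta_f(\gamma).$$
As $v^*+\eta=((1+\eta)/2)^2$, Lemma 2.1 gives (2).

Conversely, for $\eta<1$, condition (2) is (1) at $b=(1-\eta)/2$ and $s=(1+\eta)/2$, so Theorem 3.1(b) applies. If $\eta=1$ satisfies (2), then $f\equiv0$ and $U_f\equiv1$, and we let $b\to0$. ∎

**Proof of Proposition 3.1.** If $\nu$ is the law of the guess on input $\bar S$, then the success on $z$ is at most $g(\nu(G_z))$. This step is from Kulynych et al.

Conversely, fix $\nu$. For a candidate $z$, put $\alpha=\nu(G_z)$. On input $\bar S\cup\{z\}$, output a guess from $\nu(\cdot\mid G_z)$ with probability $g(\alpha)$, and from $\nu(\cdot\mid G_z^c)$ otherwise. If $\alpha=0$, use any element of $G_z$ in the first case. On all other datasets, sample from $\nu$.

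No two of the special datasets are add-remove neighbours. Every neighbouring pair of laws is thus identical, or a post-processing of $(\mathrm{Bern}(\alpha),\mathrm{Bern}(g(\alpha)))$. The trade-off curve of the latter is the lower boundary of the convex hull of $(0,1)$, $(\alpha,f(\alpha))$ and $(1,0)$. It is at least $f$ by convexity. The reverse order follows by symmetry of $f$. ∎

### A.3 Attribute Inference

**Proof of Theorem 3.2.** *Necessity.* Let $Q_a$ be the law of the guess given attribute $a$. By (F2) and averaging over the records in each class, $T(Q_c,Q_a)\ge f$.

Consider the test that rejects $Q_c$ when the guess differs from $c$. Its type I error is at most $e_c$, and its type II error is $Q_a(c)$. Hence $Q_a(c)\ge f(e_c)$. Summing over $c\ne a$ gives (3).

*Sufficiency.* The prior plays no role here, so relabel the classes to have $e_1\le\dots\le e_k$. For $2\le a\le k$, let
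$$y_a=f(e_a),\qquad x_a=g(y_a)\ge1-e_a,\qquad Y=\sum_{a=2}^ky_a.$$
Both sequences are non-increasing, and $Y\le e_1$ by (3). If $y_2>0$, then $f(y_2)=e_2\ge e_1\ge Y$. If $y_2=0$, then $Y=0$. In both cases,
$$y_2\le Y\le f(y_2).\tag{$*$}$$

We claim that the concave function $h(y)=g(y)-y$ is non-decreasing on $[0,y_2]$. For $y\le y'\le y_2$, inequality $(*)$ gives $y'\in[y,f(y)]$. Moreover,
$$h(f(y))=1-f(f(y))-f(y)\ge h(y).$$
Concavity therefore gives $h(y')\ge h(y)$.

Set $x_{k+1}=y_{k+1}=0$. For $2\le j\le k$, let $\bar u_j=x_j-x_{j+1}$ and $\bar v_j=y_j-y_{j+1}$. Then $\bar u_j\ge\bar v_j\ge0$. This follows from the claim for $j<k$, and from $g(y_k)\ge y_k$ for $j=k$.

The mechanism outputs either $\bot$ or a pair $(j,c)$ with $2\le j\le k$ and $1\le c\le j$. Let $\sigma_j(a)=a$ if $a\le j$, and $\sigma_j(a)=1$ otherwise. On attribute $a$, the pair $(j,c)$ has probability $\bar u_j$ if $c=\sigma_j(a)$, and $\bar v_j$ otherwise. For every $a$, these probabilities sum to
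$$\sum_{j=2}^k\big(\bar u_j+(j-1)\bar v_j\big)=x_2+Y\le1,$$
by $(*)$. The remaining mass goes to $\bot$.

The adversary guesses $c$ on $(j,c)$ and $1$ on $\bot$. For $a\ge2$, it is correct with probability $\sum_{j\ge a}\bar u_j=x_a\ge1-e_a$. For $a=1$, it errs with probability $\sum_j(j-1)\bar v_j=Y\le e_1$.

It remains to check privacy. For each $j$, the laws under two attributes either agree or exchange the masses $\bar u_j$ and $\bar v_j$ at two outputs. Hence
$$\mathsf E_\gamma\le\sum_j(\bar u_j-\gamma\bar v_j)_+.$$
Let $\psi(y)=g(y)-\gamma y$. The right side is the sum of the positive increments of the sequence $0,\psi(y_k),\dots,\psi(y_2)$. Inserting $\psi(0)\ge0$ after the initial zero cannot decrease this sum. Since $\psi$ is concave, it first rises and then falls, so the sum is at most
$$\psi(0)+\big(\max\psi-\psi(0)\big)=\delta_f(\gamma).$$
The mechanism is $f$-DP by (F2). ∎

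**Proof of Corollary 3.2.** Let $b=\pi_1$, and let $e$ be the vector of error rates. Averaging (3) with weights $\pi_a$ gives $\sum_c(1-\pi_c)f(e_c)\le1-s$. Also,
$$1-e_c\le g(f(e_c))\le\gamma f(e_c)+\delta_f(\gamma).$$
Since $\pi_c\le\frac b{1-b}(1-\pi_c)$, we obtain
$$s\le\frac{\gamma b}{1-b}(1-s)+\delta_f(\gamma),$$
that is, $s\le U_f(b,b)$. For uniform $\pi$, the case $\ell=1$ of Theorem 3.1(b) attains this.

For $(\varepsilon,\delta)$-DP, put $\gamma=e^\varepsilon$. The set (3) is invariant under permutations, so by rearrangement we may take an optimal $e$ to be non-decreasing. In the notation of the previous proof,
$$s\le\pi_1(1-Y)+\sum_{a\ge2}\pi_ag(y_a).$$
Here $g(y)=\delta+\gamma y$ whenever $y\le f(y)$. By $(*)$, the right side is therefore an affine function evaluated at a point of the simplex
$$y_2\ge\dots\ge y_k\ge0,\qquad \gamma y_2+Y\le1-\delta.$$
The vertices are $0$ and, for $2\le j\le k$, the point with $y_2=\dots=y_j=(1-\delta)/(\gamma+j-1)$ and all other entries zero. The values at these vertices are the $k$ terms of the stated maximum.

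To attain the $j$-th term, reveal the attribute with probability $\delta$. Otherwise, apply $j$-ary $\varepsilon$-DP randomized response to $\sigma_j(a)$. ∎

### A.4 Many Targets

**Proof of Theorem 3.3.** Part (b) follows from Lemma A.1 and (F2).

For (a), give each record an independent uniform variable $\xi_i\in[0,1]$, and let
$$X_i=\max\Big\{q_i(z_i;\theta),\ \mathbf 1\Big[\xi_i<\frac{b-w_i(\theta)}{1-w_i(\theta)}\Big]\Big\}.$$
Then $N'=\sum_iX_i\ge N$, with equality if all $w_i\equiv b$. Let $p$ be the law of $N'$.

Define $X_i'$ by the same formula, with the same $\theta$ and an independent copy of $(z_i,\xi_i)$. Given all the original variables, $X_i'\sim\mathrm{Bern}(b)$. With $N_{-i}=N'-X_i$, it follows that
$$\frac1m\sum_i\Pr[X_i=1,\ X_i'=0,\ N_{-i}=j-1]=u_j,$$
$$\frac1m\sum_i\Pr[X_i=0,\ X_i'=1,\ N_{-i}=j-1]=v_j.$$

Let $J_+=\{j:u_j>\gamma v_j\}$ and $J_-=\{j:v_j>\gamma u_j\}$. Condition on the other records and their auxiliary variables, so that $N_{-i}$ is a function of $\theta$. Apply Lemma 3.1 to
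$$\phi=X_i(1-X_i')\,\mathbf 1[N_{-i}+1\in J_+]+(1-X_i)X_i'\,\mathbf 1[N_{-i}+1\in J_-].$$
Averaging over the conditioning and over $i$ gives
$$\sum_{J_+}u_j+\sum_{J_-}v_j\le\gamma\Big(\sum_{J_+}v_j+\sum_{J_-}u_j\Big)+(1-\kappa)\delta_f(\gamma).$$
This says that $\Delta_\gamma(p)\le(1-\kappa)\delta_f(\gamma)$. ∎

**Proof of Theorem 3.4.** (a) Take $p$ from Theorem 3.3(a). Put $r_j=p_j/B_j$, $\tau_j=\sum_{i\ge j}B_i$, and
$$c_j=(1-b)\frac jmB_j=\gamma b\,\frac{m-j+1}mB_{j-1}.$$
Then $u_j-\gamma v_j=c_j(r_j-r_{j-1})$. Summation by parts gives
$$\sum_{i\ge t}p_i-\tau=\sum_iB_ir_i\big(\mathbf 1[i\ge t]-\tau\big)=\sum_{j=1}^m\frac{H_j}{c_j}\,(u_j-\gamma v_j),$$
where $H_j=\tau(1-\tau_j)$ for $j\le t$ and $H_j=(1-\tau)\tau_j$ for $j\ge t$.

The binomial mass function is log-concave. Hence $\tau_j/B_j=\sum_{d\ge0}B_{j+d}/B_j$ is non-increasing in $j$, and likewise $(1-\tau_j)/B_{j-1}$ is non-decreasing. Use the first expression for $c_j$ when $j\ge t$, and the second when $j\le t$. This shows that the non-negative ratio $H_j/c_j$ is largest at $j=t$. Therefore
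$$\sum_{i\ge t}p_i-\tau\le\frac{\tau(1-\tau)}{c_t}\,\Delta_\gamma(p),$$
which proves (4).

(b) Here $\delta_f(\gamma)=\delta$. Let $\lambda=\min\{1,(1-\kappa)\delta\tau/c_t\}$ and
$$p_j=(1-\lambda)B_j+\lambda B_j\mathbf 1[j\ge t]/\tau.$$
Then $u_j=\gamma v_j$ for $j\ne t$, and $u_t-\gamma v_t=c_t\lambda/\tau$. Thus $\Delta_\gamma(p)\le(1-\kappa)\delta$, and the mechanism of Lemma A.1 is $(\varepsilon,\delta)$-DP. Its tail probability is $\tau+\lambda(1-\tau)$, the right side of (4).

(c) Let $u=\rho(1-b)$ and $v=b(1-\rho)$. Take $\gamma\ge1$ with $u>\gamma v$, which is equivalent to $\beta<\rho$. For $j\ge t=\lceil\rho m\rceil$, we have $B_{j+1}/B_j\le\gamma v/u$. Hence $\tau/B_t\le u/(u-\gamma v)$, and (4) gives
$$\Pr[N\ge\rho m]\le\Pr[\mathrm{Bin}(m,\beta)\ge\rho m]+\frac{\delta_f(\gamma)}{\rho(1-b)-\gamma b(1-\rho)}.\tag{5}$$
The first term tends to zero. By Lemma 2.1,
$$\lambda^*=\min\Big\{1,\ \inf_\gamma\frac{\delta_f(\gamma)}{u-\gamma v}\Big\},$$
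with the infimum over these $\gamma$. This proves the upper bound.

For the lower bound, write $b=\ell/k$, and put $\lambda=(1-1/k)\lambda^*$ and
$$p=\lambda\,\mathrm{Bin}(m,\rho)+(1-\lambda)\,\mathrm{Bin}(m,b).$$
For $\mathrm{Bin}(m,\rho)$, the pair $(u_j,v_j)$ equals $(u,v)\Pr[\mathrm{Bin}(m-1,\rho)=j-1]$, so its $\Delta_\gamma$ is $(u-\gamma v)_+$. Likewise, $\Delta_\gamma(\mathrm{Bin}(m,b))=0$. By convexity of $\Delta_\gamma$, we get $p\in\mathcal R_m(f,b,1/k)$. Apply Theorem 3.3(b) and the law of large numbers, and let $k\to\infty$ with $m$. ∎

### A.5 Predicate Singling Out

**Proof of Theorem 3.5.** Condition on all records except the $i$-th. Apply Lemma 3.1 to the event that the predicate accepts $z_i$ and rejects both the decoy and every other record. Averaged over $i$, this event has probability at least $(1-w)s/n$.

The swapped event requires that the decoy is accepted and that no record is. Its probability is at most $w(1-s)$. Lemma 2.1 now gives the first claim.

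For weight exactly $w$, the upper bound is Theorem 3.3(a). For the lower bound, fix $p\in\mathcal R_n(f,w,0)$. Let $X_1,\dots,X_n$ be exchangeable bits whose sum has law $p$, and let $X'\sim\mathrm{Bern}(w)$ be independent of them. Consider the laws of
$$(X_1,\dots,X_{n-1},X_n,X')\quad\text{and}\quad(X_1,\dots,X_{n-1},X',X_n).\tag{6}$$
Grouping outcomes as in Lemma A.1 shows that they have $\mathsf E_\gamma=\Delta_\gamma(p)\le\delta_f(\gamma)$ in both orders.

Take the uniform prior on $[k]$, with $wk$ an integer. Given a dataset, let $V$ be its set of distinct values. The mechanism labels the elements of $V$ by $X_1,\dots,X_{|V|}$, and all other elements of $[k]$ by independent $\mathrm{Bern}(w)$ bits. The order on $V$ is irrelevant by exchangeability.

Replacing one record either leaves $V$ unchanged, or inserts, deletes or replaces one element. In the latter cases, the two laws of the labels on $V\cup V'$ are obtained from the pair (6) by deleting the same coordinates. The remaining labels are independent of these and have the same law under both datasets. The labelling is therefore $f$-DP.

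Finally, flip a uniformly random set of labels, of the least possible size, so that exactly $wk$ labels equal one. This is post-processing, and it gives a predicate of weight exactly $w$.

Let $k\to\infty$ with $n$ fixed. The number of flips is $O(\sqrt k)$ in probability, and they are chosen among $\Theta(k)$ labels. With probability tending to one, the $n$ records are distinct and none of their labels is flipped. The PSO success therefore tends to $p_1$. ∎
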